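\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On confidence intervals for the serial correlations of illiquid stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the autocorrelations of the price changes of a stock whose variance and zero returns probability both vary over time. Assuming that both are piecewise Lipschitz, Ra\"{\i}ssi (2020) gave a consistent estimator, and its limit law for martingale differences. We show that this estimator need not be $\sqrt n$-consistent when the correlation is not zero. We then prove that an estimator of Mantel--Haenszel type is $\sqrt n$-asymptotically normal at every value of the correlations, with consistent standard errors, and with no regularity condition on the zero returns probabilities. Under geometric mixing, the minimax risk over volatility paths of total variation $V$ has exact order $n^{-1/2}+(V/n)\log(en/V)$. An estimator with a uniform centred normal limit exists if and only if $V=o(\sqrt n/\log n)$.
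\end{abstract}

\noindent\textit{JEL Classification:} C13; C14; C22; C58.

\section{Introduction}

The daily returns of an illiquid stock contain many zeros. Their frequency changes over time, often together with the size of the price changes, and both features distort the usual autocorrelations. For stationary series, the correction comes from the literature on missing values (Parzen (1963), Dunsmuir and Robinson (1981), Stoffer and Toloi (1992)). Ra\"{\i}ssi (2020) studied the non-stationary model $r_t=\sigma_t\epsilon_t$, where $\sigma_t$ is deterministic. With $a_t=1_{\{r_t\neq0\}}$ and $E(\epsilon_t^2|a_t=1)=1$, the parameter of interest is
$$\rho_\epsilon(h)=E(\epsilon_t\epsilon_{t-h}|a_ta_{t-h}=1).$$
His main result (Propositions 3.3 and 3.4 there) assumes that $\sigma_t$, $P(a_t=1)$ and $P(a_ta_{t-h}=1)$ are piecewise Lipschitz in $t/n$. It states that a kernel-based correction, called ``vpr'', is consistent, and that it is asymptotically normal if $(\epsilon_t)$ is a martingale difference. This gives significance bounds around zero. It gives neither a rate nor a confidence interval for a non-zero correlation.

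The closest other results are of two kinds. Tests of zero correlation are available under very general heterogeneity: see Dalla, Giraitis and Phillips (2022), Giraitis, Li and Phillips (2024), and Li, Giraitis and Sucarrat (2025), who allow for periodic zero probabilities. Patilea and Ra\"{\i}ssi (2021) give tests for powers of the returns. Away from zero correlation, the theory we know of relies on local stationarity. Dette, Wu and Zhou (2019) allow for a smooth variance with one break. Mies (2023) obtains $\sqrt n$ limit theory for time averages of smooth functions of local moments, when the generating mechanism has bounded $p$-variation in time. Since $\rho_\epsilon(h)$ is a function of four local moments, his approach applies here, but the zero probabilities must then be regular too. This excludes, for instance, a weekly cycle in trading activity.

We obtain the following results.
\begin{itemize}
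\item[(i)] Under the assumptions of Ra\"{\i}ssi (2020), the ``vpr'' estimator can fail to be $\sqrt n$-consistent for every admissible bandwidth (Proposition \ref{fail}).
\item[(ii)] A different estimator is $\sqrt n$-asymptotically normal whatever the correlations, and its covariance matrix can be estimated (Proposition \ref{main}, our main result). The zero probabilities may be arbitrary sequences, provided that on average a positive fraction of the pairs of price changes is observed. The zeros may depend on the returns.
\item[(iii)] In the piecewise Lipschitz setting, the limit law does not involve the volatility path. For martingale differences with constant fourth-order moments given trading, the variance is smaller than that of ``vpr'' unless the volatility is constant (Proposition \ref{adapt}).
\item[(iv)] Under geometric mixing, our condition on the total variation of the volatility is necessary for any estimator, and the minimax rate is attained (Proposition \ref{minimax}).
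\end{itemize}

The ingredients of the estimator are classical. Replacing local ratios by cross-products is the device of Mantel and Haenszel (1959), which Breslow (1981) studied for sparse strata. Leaving out neighbouring dates to reduce dependence is as in Chu and Marron (1991). The weighting follows the idea of Xu and Phillips (2008), and the standard errors use subseries as in Carlstein (1986).

\subsection{An example with a common break}\label{example}

Ra\"{\i}ssi (2020) reports that the 2010 capital increase of the Chilean firm Molymet appears to have raised both the liquidity and the variance of its stock. Here is a simple model of a common break. Let $(e_t)$ be iid symmetric signs and let $(\iota_t)$ be iid Bernoulli$(\vartheta)$, independent of $(e_t)$. Then
\begin{equation}\label{z}
z_t=e_{t-\iota_t}
\end{equation}
is stationary and 1-dependent, with $z_t^2=1$, $E(z_t)=0$ and $E(z_tz_{t-1})=\vartheta(1-\vartheta)$. Take $\vartheta=1/2$ and $r_t=\sigma_ta_tz_t$, where $(a_t)$ is a symmetric Markov chain on $\{0,1\}$ with $P(a_t=1)=1/2$, independent of $(z_t)$. Let $\sigma_t=1/2$ and $P(a_t=a_{t-1})=1/2$ for $t\le n/2$, and $\sigma_t=1$ and $P(a_t=a_{t-1})=3/4$ afterwards.

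Assumptions 1--5 of Ra\"{\i}ssi (2020) hold for one lag, and $\rho_\epsilon(1)=1/4$. We shall see that smoothing across the break creates a bias of the order of the bandwidth, which exceeds the standard error.

Section \ref{frame} gives the assumptions. Section \ref{corr} presents the estimator and its limit theory. Section \ref{breaks} determines how much the volatility may vary, and Section \ref{concl} concludes. The proofs follow the references.

We observe $r_1,\dots,r_n$, and the number of lags $m$ is fixed. All sequences are triangular arrays, and the correlations may depend on $n$. For $t\le0$ we set $r_t=\epsilon_t=a_t=0$ and $\sigma_t=\sigma_1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L^\mu$ norm.

\section{The theoretical framework}\label{frame}

Let $r_t=\sigma_t\epsilon_t$ with $\sigma_t$ deterministic, and put
$$p_t=P(a_t=1),\qquad q_{th}=P(a_ta_{t-h}=1).$$

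\begin{assumption}[Identifiability]\label{A-id}
There is a vector $\Gamma_\epsilon(m)=(\rho_\epsilon(1),\dots,\rho_\epsilon(m))'$ such that $E(\epsilon_t^2)=p_t$ and $E(\epsilon_t\epsilon_{t-h})=\rho_\epsilon(h)q_{th}$, for all $t\le n$ and $1\le h\le m$.
\end{assumption}

This is the definition of $\sigma_t$ and $\rho_\epsilon(h)$, written so that the probabilities may vanish. No other form of stationarity is assumed.

\begin{assumption}[Liquidity on average]\label{A-liq}
We have $0<\sigma_t\le1$, and there is $c_0>0$ such that $n^{-1}\sum_{t=1}^n\sigma_t^2q_{th}\ge c_0$ for $1\le h\le m$.
\end{assumption}

Our estimator is scale invariant, so the upper bound 1 is only a choice of units. Assumption \ref{A-liq} allows for cycles, trading halts, and probabilities that change erratically from one day to the next. In particular $p_t$ and $q_{th}$ need not be estimable.

Let $\alpha(i)\le1$ be a non-increasing sequence, free of $n$, such that
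$$|P(F\cap F')-P(F)P(F')|\le\alpha(i)$$
for all $t$, all $F\in\sigma(\epsilon_u,u\le t)$ and all $F'\in\sigma(\epsilon_u,u\ge t+i)$. We set $\alpha(i)=1$ for $i\le0$.

\begin{assumption}[Weak dependence for consistency]\label{A-cons}
We have $\alpha(i)\to0$, and the $\epsilon_t^2$ are uniformly integrable over $t$ and $n$.
\end{assumption}

\begin{assumption}[Weak dependence for asymptotic normality]\label{A-mix}
For some finite $\mu>4$ and $M$, we have $\|\epsilon_t\|_\mu\le M$ for all $t$ and $n$, and $\sum_{i\ge1}\alpha(i)^{1-4/\mu}<\infty$.
\end{assumption}

Assumption \ref{A-cons} is weaker than the corresponding condition of Ra\"{\i}ssi (2020). Assumption \ref{A-mix} is the usual condition for the central limit theorem for sample autocovariances of a mixing process. It replaces his martingale difference hypothesis. It has the same moment requirement, but asks for a faster polynomial mixing rate than he needs for martingale differences.

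The variation over time is measured by
\begin{gather*}
V_\sigma=\sum_{t=2}^n|\sigma_t-\sigma_{t-1}|,\qquad Q_\sigma=\sum_{t=2}^n(\sigma_t-\sigma_{t-1})^2,\\
V_a=\sum_{t=2}^n\Big(|p_t-p_{t-1}|+\sum_{h=1}^m|q_{th}-q_{t-1,h}|\Big).
\end{gather*}
In the piecewise Lipschitz setting, all three are bounded.

\section{Serial correlations with irregular zero returns}\label{corr}

\subsection{The kernel correction}

The estimator of Ra\"{\i}ssi (2020) is $\hat\rho_{vpr}(h)=\hat\gamma_0(h)/\hat\gamma_{ar^2}(h)$, where
$$\hat\gamma_0(h)=\frac1n\sum_{t>h}r_tr_{t-h},\qquad
\hat\gamma_{ar^2}(h)=\frac1{n-h}\sum_{t>h}r_t^2\,\frac{\sum_s\omega_{ts}a_sa_{s-h}}{\sum_s\omega_{ts}a_s},$$
and $0/0=0$. The weights $\omega_{ts}$ are proportional to $K((t-s)/nb)1_{\{s\ne t\}}$ and sum to one over $s$. The bandwidth is required to satisfy $b+1/(nb^2)\to0$.

\begin{proposition}\label{fail}
Consider the example of Section \ref{example}. Let $K$ be a continuous symmetric density with compact support, and let $b+1/(nb^2)\to0$. Then
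$$b^{-1}\{\hat\rho_{vpr}(1)-\rho_\epsilon(1)\}\stackrel{p}{\longrightarrow}\frac3{28}\int_0^\infty uK(u)du>0.$$
In particular, $\sqrt n\,|\hat\rho_{vpr}(1)-\rho_\epsilon(1)|\to\infty$ in probability.
\end{proposition}

\subsection{The cross-product correction}

Take two dates $t$ and $s$ that are far enough apart to be nearly independent. By Assumption \ref{A-id},
$$E(r_tr_{t-h}\,a_s)\approx\rho_\epsilon(h)\,\sigma_t\sigma_{t-h}\,q_{th}p_s,\qquad
E(a_ta_{t-h}\,r_s^2)\approx\sigma_s^2\,q_{th}p_s.$$
The same probabilities appear in both expressions, so they need not be estimated. Only the volatility has to be similar at the two dates. We cannot take $s=t$, because $E(\epsilon_t^2|a_ta_{t-h}=1)$ may differ from one when the zeros depend on the returns.

Choose integers $m\le k<L$, and split $\{1,\dots,n\}$ into $J$ consecutive periods $I_1,\dots,I_J$ whose lengths differ by at most one. For $1\le t,s\le n$, let
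$$W_{ts}=\frac{1}{2L}1_{\{k<|t-s|\le L\}},\qquad W^j_{ts}=\tfrac12W_{ts}\{1_{I_j}(t)+1_{I_j}(s)\},$$
and
$$N_{jh}=\sum_{t,s}W^j_{ts}\,r_tr_{t-h}\,a_s,\qquad D_{jh}=\sum_{t,s}W^j_{ts}\,a_ta_{t-h}\,r_s^2.$$
Let $\hat s_j$ and $\hat s$ be the means of $r_t^2$ over $I_j$ and over the whole sample. For a fixed $\eta>0$, put $\hat w_j=1/\max(\hat s_j,\eta\hat s)$. The floor $\eta\hat s$ protects against periods without trades. The estimator is
\begin{equation}\label{est}
\hat\rho_{mh}(h)=\frac{\sum_j\hat w_jN_{jh}}{\sum_j\hat w_jD_{jh}},\qquad
\widehat\Gamma_{mh}(m)=(\hat\rho_{mh}(1),\dots,\hat\rho_{mh}(m))',
\end{equation}
where ``mh'' stands for Mantel--Haenszel. Undefined ratios are set to zero. Let $\widehat U_j$ be the vector with entries $N_{jh}-\hat\rho_{mh}(h)D_{jh}$, let $\widehat G$ be the diagonal matrix with entries $n^{-1}\sum_j\hat w_jD_{jh}$, and define
$$\widehat\Sigma=\widehat G^{-1}\Big(\frac1n\sum_{j=1}^J\hat w_j^2\,\widehat U_j\widehat U_j'\Big)\widehat G^{-1}.$$

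\begin{assumption}[Window and periods]\label{A-win}
We have $L\le\sqrt n$, $k/L\to0$, $J\to\infty$ and $J/\sqrt n\to0$.
\end{assumption}

There are two sources of bias, the dependence between the two dates and the variation between them. They are governed by
$$\tau_n=\frac1L\sum_{i>k}\alpha(i-m)^{1-2/\mu}\qquad\mbox{and}\qquad R_n=\min\{LV_\sigma,\;LV_a+Q_\sigma\}.$$

\begin{proposition}\label{cons}
Under Assumptions \ref{A-id}, \ref{A-liq}, \ref{A-cons} and \ref{A-win}, if $R_n=o(n)$, then $\widehat\Gamma_{mh}(m)-\Gamma_\epsilon(m)\stackrel{p}{\longrightarrow}0$.
\end{proposition}

\begin{proposition}\label{main}
Suppose that Assumptions \ref{A-id}, \ref{A-liq}, \ref{A-mix} and \ref{A-win} hold, and that
\begin{equation}\label{cond}
\sqrt n\,\tau_n\to0,\qquad \|\Gamma_\epsilon(m)\|\,R_n=o(\sqrt n).
\end{equation}
Then the deterministic matrices $\Sigma_n$ defined in (\ref{Sigma}) are bounded, $\widehat\Sigma-\Sigma_n\stackrel{p}{\longrightarrow}0$, and
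$$\sqrt n\,\{\widehat\Gamma_{mh}(m)-\Gamma_\epsilon(m)\}\stackrel{d}{\longrightarrow}\mathcal N(0,\Sigma)$$
along every subsequence on which $\Sigma_n\to\Sigma$. If the eigenvalues of $\Sigma_n$ are bounded away from zero, then
$$\sqrt n\,\widehat\Sigma^{-1/2}\{\widehat\Gamma_{mh}(m)-\Gamma_\epsilon(m)\}\stackrel{d}{\longrightarrow}\mathcal N(0,\mathrm{Id}_m).$$
\end{proposition}

In the last case, $\hat\rho_{mh}(h)\pm1.96(\widehat\Sigma_{hh}/n)^{1/2}$ is an asymptotic 95\% confidence interval. The result holds for every array, so the coverage is uniform over any class in which the conditions hold uniformly.

\begin{remark}[A choice that does not use the mixing rate]
Take
\begin{equation}\label{default}
L=\lceil\sqrt n/\log\log n\rceil,\qquad k=m+\lceil\sqrt L\rceil,\qquad J=\lceil n^{1/3}\rceil.
\end{equation}
Assumption \ref{A-mix} gives $\alpha(i)=O(1/i)$ and $\sqrt n\,\tau_n=O(\alpha(k-m)^{2/\mu}\log\log n)\to0$. Thus (\ref{cond}) holds in each of the following cases.
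\begin{itemize}
\item[(a)] $V_\sigma$ is bounded, and the zero probabilities are arbitrary.
\item[(b)] $V_a$ is bounded and $Q_\sigma=o(\sqrt n)$. This covers volatility paths that are piecewise H\"older with exponent above $1/4$.
\item[(c)] $\Gamma_\epsilon(m)=0$, and both the volatility and the zero probabilities are arbitrary.
\end{itemize}
\end{remark}

\subsection{The piecewise Lipschitz case}

We now return to the setting of Ra\"{\i}ssi (2020), where the floor in the weights is not needed. Integrals are over $(0,1]$.

\begin{proposition}\label{adapt}
Suppose that $\sigma_t=v(t/n)$, $p_t=g_0(t/n)$, and $q_{th}=g_h(t/n)$ for $t>h$, where $v,g_0,\dots,g_m$ are piecewise Lipschitz and bounded away from zero. Let Assumptions \ref{A-id} and \ref{A-mix} hold, and use (\ref{default}) with $\eta=0$. Then the conclusions of Proposition \ref{main} hold, and
\begin{multline}\label{expansion}
\sqrt n\,\{\hat\rho_{mh}(h)-\rho_\epsilon(h)\}\\
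=\frac{1}{\sqrt n\int g_h}\sum_{t=1}^n\Big\{\epsilon_t\epsilon_{t-h}-\rho_\epsilon(h)a_ta_{t-h}-\rho_\epsilon(h)\frac{g_h(t/n)}{g_0(t/n)}(\epsilon_t^2-a_t)\Big\}+o_p(1).
\end{multline}
Suppose also that $(\epsilon_t)$ is a martingale difference, and that $\kappa_h=E(\epsilon_t^2\epsilon_{t-h}^2|a_ta_{t-h}=1)$ is constant. Then the asymptotic variances of $\hat\rho_{mh}(h)$ and $\hat\rho_{vpr}(h)$ are respectively the left and right sides of
\begin{equation}\label{compare}
\frac{\kappa_h}{\int g_h}\le\frac{\kappa_h\int v^4g_h}{(\int v^2g_h)^2},
\end{equation}
with equality only if $v$ is constant almost everywhere.
\end{proposition}

For instance, if $g_h$ is constant and the volatility is multiplied by four at mid-sample, the ratio of the two variances is $1.78$.

\begin{remark}[No loss in the simpler cases]
For stationary returns, the delta method shows that (\ref{expansion}) is also the expansion of the classical missing values correction, called ``pr'' by Ra\"{\i}ssi (2020). To first order, there is thus no need to choose between corrections. Next, let $\epsilon_t=a_ty_t$, where $(y_t)$ is standard Gaussian, independent of $(a_t)$, and correlated at lag $h$ only. The score at $\rho_\epsilon(h)=0$ is $\sum_t\epsilon_t\epsilon_{t-h}$, with variance $\sum_tq_{th}$. The left side of (\ref{compare}) is then the Cram\'er--Rao bound for known $v$ and $g_h$.
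\end{remark}

\section{A sharp limit on the variation of the volatility}\label{breaks}

Fix $\beta>0$, $\mu>4$, $M\ge2$ and $0<c_0\le1/32$. For $1\le V\le n$, let $\mathcal P_n(V)$ be the set of laws of $(r_1,\dots,r_n)$ that satisfy Assumptions \ref{A-id}, \ref{A-liq} and \ref{A-mix} with these constants, with $\alpha(i)=e^{-\beta(i-1)}$ for $i\ge1$, and with $V_\sigma\le V$. Any piecewise constant volatility with at most $V$ breaks meets the last condition.

Let $Z$ be standard normal. We call an estimator $T_n$ of $\rho_\epsilon(1)$ \emph{uniformly normal} on $\mathcal P_n(V_n)$ if there are numbers $\varsigma_n(P)\ge0$, bounded in $n$ and $P$, such that for every bounded Lipschitz $f$,
$$\sup_{P\in\mathcal P_n(V_n)}\big|E_Pf\big(\sqrt n\{T_n-\rho_\epsilon(1)\}\big)-Ef(\varsigma_n(P)Z)\big|\to0.$$

\begin{proposition}\label{minimax}
(a) For $n$ large, and with constants that depend on neither $n$ nor $V\in[1,n]$,
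$$\inf_T\sup_{P\in\mathcal P_n(V)}E_P\|T-\Gamma_\epsilon(m)\|\asymp\frac1{\sqrt n}+\frac Vn\log\frac{en}V,$$
where the infimum is over all estimators. The rate is attained by (\ref{est}), truncated to $[-1/c_0,1/c_0]$, with $J=1$ and suitable $k$ and $L$ of order $\log(en/V)$.

(b) A uniformly normal estimator on $\mathcal P_n(V_n)$ exists if and only if $V_n=o(\sqrt n/\log n)$. In that case $\hat\rho_{mh}(1)$ is one, for suitable $k$, $L$ and $J$.
\end{proposition}

The lower bound uses step functions only, so the same threshold applies to the number of breaks. Breaks are known to mimic persistence (Mikosch and St\u{a}ric\u{a} (2004)), and the proof uses an exact form of this confusion. Rare episodes of low liquidity and high volatility, of length about $\log(en/V)$, can be attributed either to $\sigma_t$ or to a stationary mixing $\epsilon_t$. The two readings give different values of $\rho_\epsilon(1)$.

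\section{Conclusion}\label{concl}

Confidence intervals for the serial correlations of price changes can be built without modelling or smoothing the zero returns probabilities. What limits the inference is the variation of the volatility, and under geometric mixing the limit is $\sqrt n/\log n$. Our results are asymptotic, and the choice of $k$, $L$ and $J$ in finite samples remains to be studied. We have not treated a growing number of lags, an average liquidity tending to zero, or efficiency at non-zero correlations.

\section*{References}
\begin{description}
\item[]{\sc Bolthausen, E.} (1982) On the central limit theorem for stationary mixing random fields. \textit{Annals of Probability} 10, 1047-1050.
\item[]{\sc Breslow, N.} (1981) Odds ratio estimators when the data are sparse. \textit{Biometrika} 68, 73-84.
\item[]{\sc Carlstein, E.} (1986) The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \textit{Annals of Statistics} 14, 1171-1179.
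\item[]{\sc Chu, C.K., and Marron, J.S.} (1991) Comparison of two bandwidth selectors with dependent errors. \textit{Annals of Statistics} 19, 1906-1918.
\item[]{\sc Dalla, V., Giraitis, L., and Phillips, P.C.B.} (2022) Robust tests for white noise and cross-correlation. \textit{Econometric Theory} 38, 913-941.
\item[]{\sc Davydov, Y.A.} (1968) Convergence of distributions generated by stationary stochastic processes. \textit{Theory of Probability and its Applications} 13, 691-696.
\item[]{\sc Dette, H., Wu, W., and Zhou, Z.} (2019) Change point analysis of correlation in non-stationary time series. \textit{Statistica Sinica} 29, 611-643.
\item[]{\sc Dunsmuir, W., and Robinson, P.M.} (1981) Estimation of time series models in the presence of missing data. \textit{Journal of the American Statistical Association} 76, 560-568.
\item[]{\sc Giraitis, L., Li, Y., and Phillips, P.C.B.} (2024) Robust inference on correlation under general heterogeneity. \textit{Journal of Econometrics} 240, 105691.
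\item[]{\sc Li, Y., Giraitis, L., and Sucarrat, G.} (2025) Are intraday returns autocorrelated? Working Paper 987, School of Economics and Finance, Queen Mary University of London.
\item[]{\sc Mantel, N., and Haenszel, W.} (1959) Statistical aspects of the analysis of data from retrospective studies of disease. \textit{Journal of the National Cancer Institute} 22, 719-748.
\item[]{\sc Mies, F.} (2023) Functional estimation and change detection for nonstationary time series. \textit{Journal of the American Statistical Association} 118, 1011-1022.
\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378-390.
\item[]{\sc Parzen, E.} (1963) On spectral analysis with missing observations and amplitude modulation. \textit{Sankhya Series A} 25, 383-392.
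\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. arXiv:2104.04472.
\item[]{\sc Ra\"{\i}ssi, H.} (2020) On the correlation analysis of illiquid stocks. arXiv:2008.06168.
\item[]{\sc Stoffer, D.S., and Toloi, C.M.C.} (1992) A note on the Ljung-Box-Pierce portmanteau statistic with missing data. \textit{Statistics and Probability Letters} 13, 391-396.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265-280.
\end{description}

\section*{Proofs}

The letters $c$ and $C$ denote positive constants that depend only on $m$, $\eta$ and the constants in the assumptions. A dot denotes centring, $\dot\xi=\xi-E\xi$, and $(Wf)_t=\sum_sW_{ts}f_s$. An array $(\xi_t)$ is called \emph{local} if $\xi_t$ is a function of $\epsilon_{t-m},\dots,\epsilon_t$.

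We use the inequality of Davydov (1968). If $F$ and $F'$ are measurable with respect to $\sigma(\epsilon_u,u\le t)$ and $\sigma(\epsilon_u,u\ge t+i)$, and $x,y\in(1,\infty]$ satisfy $1/x+1/y<1$, then
$$|\Cov(F,F')|\le C\alpha(i)^{1-1/x-1/y}\|F\|_x\|F'\|_y.$$
Under Assumption \ref{A-mix}, put
$$\lambda(i)=\alpha(i-m)^{1-4/\mu},\qquad\delta(L)=\frac1L+\sum_{i\ge0}\min\Big(1,\frac{i+1}L\Big)^2\lambda(i).$$
Since $\lambda$ is summable, $\delta$ is bounded, and $\delta(L)\to0$ as $L\to\infty$ by dominated convergence.

\begin{lemma}\label{L-cov}
Let Assumption \ref{A-mix} hold. Let $(\xi_t)$ and $(\zeta_t)$ be local and centred, with $\|\xi_t\|_{\mu/2}\le1$ and $|\zeta_t|\le1$.
\begin{itemize}
\item[(a)] We have $|E\xi_t\xi_s|\le C\lambda(|t-s|)$ and $|E\xi_t\zeta_s|\le C\alpha(|t-s|-m)^{1-2/\mu}$. Hence $\Var(\sum_tc_t\xi_t)\le C\sum_tc_t^2$ for deterministic $c_t$.
\item[(b)] Let $H$ be a deterministic matrix with at most $N$ non-zero rows, such that $|H_{ts}|\le L^{-1}1_{\{|t-s|\le L\}}$ for an integer $L\ge1$. Then $\Var(\sum_{t,s}H_{ts}\xi_t\zeta_s)\le CN\delta(L)$.
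\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Davydov's inequality. For (b), write
$$\Cov(\xi_t\zeta_s,\xi_u\zeta_v)=E(\xi_t\xi_u)E(\zeta_s\zeta_v)+E(\xi_t\zeta_v)E(\zeta_s\xi_u)+\mathrm{cum}(\xi_t,\zeta_s,\xi_u,\zeta_v).$$
By (a), the first two terms contribute at most $CL^{-1}\sum_{t,s}|H_{ts}|\le CN/L$.

Order the four dates, and let $i$ be the largest gap between consecutive ones. If $i\ge1$, replace the group of variables after this gap by an independent copy. The cumulant then vanishes. The cumulant is a polynomial in the moments of the sub-products, which are bounded by one. At most two factors are unbounded, so Davydov's inequality shows that the replacement changes each moment by at most $C\lambda(i)$. Thus $|\mathrm{cum}|\le C\lambda(i)$, and this also holds for $i=0$.

At most $CN\min(i+1,L)^2$ quadruples have $H_{ts}H_{uv}\ne0$ and largest gap $i$. Indeed, there are at most $N$ choices for $t$. If $i\le L$, each of the two other gaps has at most $i+1$ values. If $i>L$, the largest gap separates $\{t,s\}$ from $\{u,v\}$, and each of $s-t$ and $v-u$ has at most $2L+1$ values. Multiplying by $CL^{-2}\lambda(i)$ and summing over $i$ proves (b).
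\end{proof}

The next lemma is a standard type of central limit theorem. We include a proof, following the method of Bolthausen (1982), because we need it for arrays with possibly degenerate variance.

\begin{lemma}\label{L-clt}
Let Assumption \ref{A-mix} hold, and let $(\xi_t)$ be local and centred with $\|\xi_t\|_{\mu/2}\le C$. Let $I$ be an interval of dates of length $N\to\infty$, and $S=N^{-1/2}\sum_{t\in I}\xi_t$. If $ES^2\to\varsigma^2\ge0$, then $S\stackrel{d}{\longrightarrow}\mathcal N(0,\varsigma^2)$.
\end{lemma}

\begin{proof}
We show that $\phi(u)=Ee^{\mathrm iuS}$ satisfies $\phi(u)-\exp(-u^2ES^2/2)\to0$. The variance of $N^{-1/2}\sum_{t\in I}\xi_t1_{\{|\xi_t|>T\}}$ is at most $C\sum_{i\ge0}\min\{T^{2-\mu/2},\lambda(i)\}$. This tends to zero as $T\to\infty$, uniformly in $n$. So we may assume that the $\xi_t$ are bounded.

By monotonicity, $\alpha(i)=O(i^{-\mu/(\mu-4)})$. We can therefore choose integers $d\to\infty$ with $d=o(\sqrt N)$ and $\sqrt N\alpha(d-m)\to0$. Let $S_t=N^{-1/2}\sum_{s\in I,|s-t|\le d}\xi_s$, and insert
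$$e^{\mathrm iuS}=e^{\mathrm iu(S-S_t)}+\mathrm iuS_te^{\mathrm iuS}+O(u^2S_t^2)$$
into $\phi'(u)=\mathrm iN^{-1/2}\sum_{t\in I}E(\xi_te^{\mathrm iuS})$.

The factor $e^{\mathrm iu(S-S_t)}$ is the product of a function of the past and a function of the future. Two applications of Davydov's inequality give $|E\xi_te^{\mathrm iu(S-S_t)}|\le C\alpha(d-m)$, so the first term contributes $o(1)$. Since $ES_t^2\le Cd/N$, the third contributes $O(u^2d/\sqrt N)$. The second contributes $-uE(\Xi e^{\mathrm iuS})$, where $\Xi=N^{-1/2}\sum_t\xi_tS_t$. By Lemma \ref{L-cov}, $E\Xi=ES^2+o(1)$ and $\Var\Xi\le Cd^2/N\to0$. Hence $\phi'(u)=-uE(S^2)\phi(u)+o(1)$ uniformly on compact sets. Integrating gives the claim.
\end{proof}

From now on we omit the lag $h$ when it is fixed, and write $\rho=\rho_\epsilon(h)$, $X_t=r_tr_{t-h}$, $A_t=a_ta_{t-h}$ and $Y_t=r_t^2$. Assumptions \ref{A-id} and \ref{A-liq} give $|\rho|\le1/c_0$, because $|E\epsilon_t\epsilon_{t-h}|\le1$. Define
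$$U_j=N_j-\rho D_j,\qquad d_j=\sum_{t,s}W^j_{ts}q_tp_s\sigma_s^2,\qquad B_j=\sum_{t,s}W^j_{ts}q_tp_s(\sigma_t\sigma_{t-h}-\sigma_s^2).$$
The matrices $W^j$ are symmetric and add up to $W$, whose row sums are at most one. We always have $LJ\le n$ for $n$ large, so $W^j$ has at most $Cn/J$ non-zero rows.

\begin{lemma}\label{L-bias}
Under Assumptions \ref{A-id} and \ref{A-liq}, $\sum_j|B_j|\le C(R_n+J)$. If $k/L\le c_0^2/12$, then $\sum_jd_j\ge c_0^2n/8$.
\end{lemma}

\begin{proof}
For any sequence $f$ with total variation $TV(f)$, we have $\sum_{t,s}W_{ts}|f_t-f_s|\le L\,TV(f)$. Since $|\sigma_t\sigma_{t-h}-\sigma_s^2|\le|\sigma_t-\sigma_{t-h}|+2|\sigma_t-\sigma_s|$, this gives $\sum_j|B_j|\le CLV_\sigma$.

For the other bound, write
$$\sigma_t\sigma_{t-h}-\sigma_s^2=(\sigma_t^2-\sigma_s^2)-\tfrac12(\sigma_t-\sigma_{t-h})^2+\tfrac12(\sigma_{t-h}^2-\sigma_t^2).$$
By symmetry, the first term contributes $\sum_{t,s}W^j_{ts}\sigma_t^2(q_tp_s-q_sp_t)$ to $B_j$. The absolute values of these contributions add up to at most $LV_a$. The second term contributes at most $h^2Q_\sigma$ in total. For the third, extend $p$ and $q$ by zero outside $\{1,\dots,n\}$. Summation by parts bounds its contribution to $|B_j|$ by $h\,TV(f^j)$, where
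$$f^j_t=\frac1{4L}\sum_{k<|i|\le L}q_tp_{t+i}\{1_{I_j}(t)+1_{I_j}(t+i)\}.$$
If $0\le f\le1$, the restrictions of $f$ to $J$ disjoint intervals have total variations adding up to at most $TV(f)+2J$. Hence $\sum_jTV(f^j)\le C(V_a+J)$, and the first claim follows.

Now put $f_t=\sigma_t^2q_t\in[0,1]$. Since $p_s\ge q_s$, we have $\sum_jd_j\ge\sum_{t,s}W_{ts}f_tf_s$. Cut the sample into $\lceil n/L\rceil$ intervals of length at most $L$. The Cauchy--Schwarz inequality gives
$$\sum_{|t-s|\le L}f_tf_s\ge\frac{(c_0n)^2}{\lceil n/L\rceil}\ge\frac{c_0^2nL}2.$$
The pairs with $|t-s|\le k$ contribute at most $3kn$. Thus $\sum_jd_j\ge n\{c_0^2/4-3k/(2L)\}$.
\end{proof}

The linear part of $U_j$ is described by the local centred array
$$\psi_t=(Wp)_t\dot X_t+(W\,EX)_t\,\dot a_t-\rho\{(W\,EY)_t\dot A_t+(Wq)_t\dot Y_t\},$$
which satisfies $\|\psi_t\|_{\mu/2}\le C$ under Assumption \ref{A-mix}. Put $S_j=\sum_{t\in I_j}\psi_t$ and $\Delta_j=U_j-EU_j-S_j$.

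\begin{lemma}\label{L-lin}
Let Assumptions \ref{A-id}, \ref{A-liq} and \ref{A-mix} hold, and let $|c_j|\le1$ be deterministic. Then
\begin{align}
\textstyle\sum_j|EU_j-\rho B_j|+\sum_j|ED_j-d_j|&\le Cn\tau_n,\label{l1}\\
\textstyle\sum_jE\Delta_j^2+E(\sum_jc_j\Delta_j)^2&\le C\{LJ+n\delta(L)\},\label{l2}\\
\textstyle\sum_jES_j^2+\Var(\sum_jc_jU_j)+\Var(\sum_jc_jD_j)&\le Cn.\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Both $N_j$ and $D_j$ have the form $\sum_{t,s}W^j_{ts}\xi_t\zeta_s$, with $(\xi,\zeta)=(X,a)$ and $(\xi,\zeta)=(Y,A)$ respectively. This sum equals
\begin{equation}\label{hoef}
\sum_{t,s}W^j_{ts}E\xi_tE\zeta_s+\sum_t(W^jE\zeta)_t\dot\xi_t+\sum_t(W^jE\xi)_t\dot\zeta_t+\sum_{t,s}W^j_{ts}\dot\xi_t\dot\zeta_s.
\end{equation}
By Assumption \ref{A-id}, the first term is $\rho(d_j+B_j)$ for $N_j$ and $d_j$ for $D_j$. Lemma \ref{L-cov}(a), applied to the mean of the last term, gives (\ref{l1}).

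We have $(W^jf)_t=1_{I_j}(t)(Wf)_t$ unless $t$ is within distance $L$ of an endpoint of $I_j$. So $\Delta_j$ consists of linear terms with bounded coefficients on at most $CL$ dates, and of two centred quadratic terms. Lemma \ref{L-cov} gives $E\Delta_j^2\le C\{L+(n/J)\delta(L)\}$. In $\sum_jc_j\Delta_j$, the linear terms have bounded coefficients on at most $CLJ$ dates, and the quadratic terms have matrix $\sum_jc_jW^j$, with entries at most $1/L$ in absolute value. This proves (\ref{l2}). Finally, (\ref{l3}) follows from (\ref{hoef}) and Lemma \ref{L-cov}, as $\delta$ is bounded.
\end{proof}

Let $w_j=1/\max(E\hat s_j,\eta E\hat s)$ and $G_h=n^{-1}\sum_jw_jd_{jh}$. Since $c_0\le E\hat s\le1$ and $E\hat s_j\le1$, we have $c\le w_j\le C$. Under Assumption \ref{A-win}, Lemma \ref{L-bias} then gives $c\le G_h\le C$ for $n$ large. With $G=\mathrm{diag}(G_1,\dots,G_m)$ and $\mathbf S_j=(S_{j1},\dots,S_{jm})'$, define
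\begin{equation}\label{Sigma}
\Sigma_n=G^{-1}\Omega_nG^{-1},\qquad\Omega_n=\Var\Big(n^{-1/2}\sum_jw_j\mathbf S_j\Big).
\end{equation}
We shall use the identity
\begin{equation}\label{ratio}
\hat\rho_{mh}(h)-\rho=\sum_j\hat w_jU_j\Big/\sum_j\hat w_jD_j.
\end{equation}

\begin{proof}[Proof of Proposition \ref{fail}]
The process is bounded and geometrically mixing, so Lemma \ref{L-cov} applies. Here the constants may depend on $K$. We have $0\le\omega_{ts}\le C(nb)^{-1}1_{\{|t-s|\le Cnb\}}$. Both $n^{-1/2}$ and $(nb)^{-1}$ are $o(b)$.

Write $\sum_s\omega_{ts}a_s=1/2+x_t$ and $\sum_s\omega_{ts}A_s=\bar q_t+y_t$, with $x_t$ and $y_t$ centred. Let $\hat\pi_t\in[0,1]$ be the ratio of the second sum to the first. Iterating the identity $\hat\pi_t=2(\bar q_t+y_t)-2x_t\hat\pi_t$ gives
$$\hat\pi_t=2\bar q_t+(2y_t-4\bar q_tx_t)+(4x_t^2\hat\pi_t-4x_ty_t).$$
The last bracket has $L^1$ norm $O(1/(nb))$ by Lemma \ref{L-cov}(a). Multiply by $r_t^2=\sigma_t^2(1/2+\dot a_t)$ and average over $t$. By Lemma \ref{L-cov}, the terms that are linear in the centred variables are $O_p(n^{-1/2})$. The bilinear terms from the middle bracket have mean $O(1/(nb))$ and variance $O(1/n)$. Therefore
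$$\hat\gamma_{ar^2}(1)=n^{-1}\sum_t\sigma_t^2\bar q_t+o_p(b).$$

Now $q_t=1/4$ for $2\le t\le n/2$ and $q_t=3/8$ afterwards, so $n^{-1}\sum_t\sigma_t^2q_t=7/32+O(1/n)$. Put $c_K=\int_0^\infty uK(u)du$. By Riemann approximation, $\sum_{t\le n/2<s}\omega_{ts}$ and $\sum_{s\le n/2<t}\omega_{ts}$ both equal $nb\,c_K(1+o(1))$. Hence
$$n^{-1}\sum_t\sigma_t^2(\bar q_t-q_t)=\tfrac18\big(\tfrac14-1\big)c_Kb+o(b),$$
and $\hat\gamma_{ar^2}(1)=(7-3c_Kb)/32+o_p(b)$. Since $\hat\gamma_0(1)=\frac14\cdot\frac7{32}+O_p(n^{-1/2})$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cons}]
If $(\xi_t)$ is local and uniformly integrable, $\sum_t|c_t|\le C$ and $\max_t|c_t|\to0$, then
\begin{equation}\label{lln}
E\Big|\sum_tc_t\dot\xi_t\Big|\to0.
\end{equation}
Indeed, truncation at a high level $T$ costs arbitrarily little in $L^1$, and the truncated sum has variance at most $CT^2\{i\max_t|c_t|+\alpha(i-m)\}$ for every $i\ge1$.

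For $(\xi,\zeta)=(X,a)$ or $(Y,A)$, write
$$\sum_{t,s}W^j_{ts}(\xi_t\zeta_s-E\xi_tE\zeta_s)=\sum_t\xi_t(W^j\dot\zeta)_t+\sum_t(W^jE\zeta)_t\dot\xi_t.$$
Each sum on the right has $O(n/J)$ non-zero terms. The variables $(W^j\dot\zeta)_t$ are bounded by one, and by (\ref{lln}) they tend to zero in $L^1$, uniformly in $t$ and $j$. As $\xi$ is uniformly integrable, the first sum is $o(n/J)$ in $L^1$, uniformly in $j$. So is the second, by (\ref{lln}). Thus
$$\sum_jE|U_j-\rho B_j|+\sum_jE|D_j-d_j|=o(n).$$
Again by (\ref{lln}), $\max_jE|\hat w_j^{-1}-w_j^{-1}|\to0$ and $\max_j\hat w_j\le1/(\eta\hat s)=O_p(1)$. Hence $J^{-1}\sum_j|\hat w_j-w_j|\stackrel{p}{\longrightarrow}0$. Since $d_j\le Cn/J$, we obtain, with no condition on $R_n$,
\begin{equation}\label{den}
n^{-1}\sum_j\hat w_jD_j=G_h+o_p(1).
\end{equation}
If $R_n=o(n)$, Lemma \ref{L-bias} gives $\sum_j\hat w_jU_j=o_p(n)$. We conclude by (\ref{ratio}).
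\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Step 1: linearization.} By Lemma \ref{L-cov}(a), $\sum_jE(\hat w_j^{-1}-w_j^{-1})^2\le CJ^2/n\to0$. Since $c\le w_j\le C$, it follows that
\begin{equation}\label{weights}
\sum_j(\hat w_j-w_j)^2\stackrel{p}{\longrightarrow}0.
\end{equation}
By (\ref{cond}), (\ref{l1}) and Lemma \ref{L-bias}, $\sum_j|EU_j|=o(\sqrt n)$. By Assumption \ref{A-win}, the right side of (\ref{l2}) is $o(n)$. With (\ref{l3}), this gives
\begin{equation}\label{close}
\sum_jE(U_j-S_j)^2=o(n),\qquad\sum_jEU_j^2=O(n),\qquad\sum_jw_j(U_j-S_j)=o_p(\sqrt n).
\end{equation}
The Cauchy--Schwarz inequality and (\ref{weights}) give $\sum_j(\hat w_j-w_j)U_j=o_p(\sqrt n)$. Assumption \ref{A-mix} implies Assumption \ref{A-cons}, so (\ref{den}) holds. By (\ref{ratio}),
\begin{equation}\label{linear}
\sqrt n\,\{\widehat\Gamma_{mh}(m)-\Gamma_\epsilon(m)\}=G^{-1}n^{-1/2}\sum_jw_j\mathbf S_j+o_p(1).
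\end{equation}
Lemma \ref{L-cov}(a) shows that $\Sigma_n$ is bounded. Lemma \ref{L-clt}, applied to linear combinations of the coordinates, gives the normal limit along subsequences.

\emph{Step 2: the residuals.} We have
$$\hat w_j\widehat U_{jh}-w_jS_j=(\hat w_j-w_j)U_j+w_j(U_j-S_j)-\hat w_j\{\hat\rho_{mh}(h)-\rho\}D_j.$$
Minkowski's inequality gives $\|D_j\|_2\le Cn/J$. So the squares of the last term add up to $O_p(n/J)=o_p(n)$. By (\ref{weights}) and (\ref{close}), $\sum_j\|\hat w_j\widehat U_j-w_j\mathbf S_j\|^2=o_p(n)$. In view of (\ref{l3}) and (\ref{den}), it remains to prove that $n^{-1}\sum_jw_j^2\mathbf S_j\mathbf S_j'-\Omega_n\stackrel{p}{\longrightarrow}0$.

\emph{Step 3: the covariance matrix.} Fix a unit vector $x$, and put $Z_j=(J/n)^{1/2}w_jx'\mathbf S_j$. At most $\min(iJ,n)$ pairs $(t,t+i)$ lie in different periods. Hence
$$\Big|x'\Omega_nx-J^{-1}\sum_jEZ_j^2\Big|\le C\sum_{i\ge1}\min(iJ/n,1)\lambda(i)\to0.$$
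Take any sequence $j=j(n)$, and a subsequence on which $EZ_j^2\to\varsigma^2\le C$. By Lemma \ref{L-clt}, for each $T>0$,
$$E(Z_j^2-T)_+=EZ_j^2-E\min(Z_j^2,T)\to E(\varsigma^2Z^2-T)_+.$$
Thus $\limsup_n\max_jE(Z_j^2-T)_+\le E(CZ^2-T)_+$, which tends to zero as $T\to\infty$. For fixed $T$, Davydov's inequality for non-adjacent periods gives
$$\Var\Big(J^{-1}\sum_j\min(Z_j^2,T)\Big)\le CT^2\{J^{-1}+\alpha(\lfloor n/J\rfloor-m)\}\to0.$$
Therefore $J^{-1}\sum_j(Z_j^2-EZ_j^2)\stackrel{p}{\longrightarrow}0$. By polarization, $\widehat\Sigma-\Sigma_n\stackrel{p}{\longrightarrow}0$. The last statement follows from Slutsky's lemma, since every subsequence has a further subsequence on which $\Sigma_n$ converges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{adapt}]
After rescaling $v$, Assumption \ref{A-liq} and (\ref{cond}) hold. The floor $\eta$ was used only to obtain $w_j\le C$ and $\max_j\hat w_j=O_p(1)$. Here the first bound holds because $v^2g_0$ is bounded below, and the second then follows from (\ref{weights}). So the proof of Proposition \ref{main} applies with $\eta=0$.

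Discard the $o(n)$ dates within distance $3n/J$ of an endpoint of one of the Lipschitz pieces. Uniformly over the other dates $t\in I_j$, with all functions evaluated at $t/n$ and up to $o(1)$,
\begin{gather*}
w_j=1/(v^2g_0),\qquad\sigma_t\sigma_{t-h}=v^2,\qquad(Wp)_t=g_0,\qquad(Wq)_t=g_h,\\
(W\,EX)_t=\rho v^2g_h,\qquad(W\,EY)_t=v^2g_0.
\end{gather*}
Hence $G_h\to\int g_h$. Substituting these values into $w_j\psi_t$ gives the centred version of the summand in (\ref{expansion}), and this summand has mean zero by Assumption \ref{A-id}. The squared errors in the coefficients add up to $o(n)$. So Lemma \ref{L-cov}(a) and (\ref{linear}) give (\ref{expansion}).

For a martingale difference, $\rho=0$ and the $\epsilon_t\epsilon_{t-h}$ are uncorrelated, with variances $\kappa_hq_{th}$. This gives the left side of (\ref{compare}). Proposition 3.4 of Ra\"{\i}ssi (2020) gives the asymptotic variance of $\hat\rho_{vpr}(h)$ as $\lim n^{-1}\sum_tE(r_t^2r_{t-h}^2)/(\int v^2g_h)^2$, which is the right side. The comparison is the Cauchy--Schwarz inequality.
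\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}]
Put $\Lambda=\log(en/V)\ge1$.

\emph{Upper bound.} Take $J=1$, $k=m+\lceil2\Lambda/\beta\rceil$ and $L=\lceil12k/c_0^2\rceil$. The weight cancels in (\ref{est}). We have $\tau_n\le Ce^{-\Lambda}\le CV/n$ and $R_n\le C\Lambda V$, and $d_1\ge c_0^2n/8$ by Lemma \ref{L-bias}. If $D_1\ge d_1/2$, the error of the truncated estimator is at most $2|U_1|/d_1$. Otherwise it is at most $2/c_0\le4|D_1-d_1|/(c_0d_1)$. By Lemma \ref{L-bias}, (\ref{l1}) and (\ref{l3}),
$$E|U_1|+E|D_1-d_1|\le C(\sqrt n+\Lambda V).$$
This proves the upper bound for each lag.

\emph{The lower bound $n^{-1/2}$.} Take $r_t=z_t$ as in (\ref{z}), with $\vartheta=1/4$ or $\vartheta=1/4+1/(8\sqrt n)$. Both laws belong to $\mathcal P_n(V)$, and their values of $\rho_\epsilon(1)$ differ by at least $3/(64\sqrt n)$. Their Kullback--Leibler divergence is at most that of $(\iota_1,\dots,\iota_n)$, which is at most $1/12$. By Pinsker's inequality their total variation distance is below $1/2$. Le Cam's two-point argument gives a risk of at least $c/\sqrt n$.

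\emph{The lower bound $\Lambda V/n$.} Let
$$\ell=1+\lceil\Lambda/(1+\beta)\rceil,\qquad\pi=\tfrac14e^{-3-2\beta}V/n.$$
Since $\ell e^{\beta\ell}\le e^{(1+\beta)\ell}\le e^{2+2\beta+\Lambda}$, we have $\ell\pi\le e^{-\beta\ell}/4$. Take three independent sequences: $(z_t)$ from (\ref{z}) with $\vartheta=1/2$, iid Bernoulli$(\pi)$ variables $(\chi_t)$, and iid variables $(\upsilon_t)$ uniform on $[0,1]$. Set
$$\theta_t=\max_{0\le i<\ell}\chi_{t-i},\qquad a_t=1_{\{\upsilon_t\le1/(1+\theta_t)\}},\qquad r_t=\tfrac12(1+\theta_t)a_tz_t.$$
Then $u=P(\theta_t=1)$ satisfies $\ell\pi/2\le u\le\ell\pi\le1/4$. Let $P_\theta$ be the law of the sample given $\theta$, and let $P_*=E(P_\theta)$ be its unconditional law.

Under $P_\theta$, take $\sigma_t=(1+\theta_t)/2$ and $\epsilon_t=a_tz_t$. This process is 1-dependent and bounded by one, and $\sigma_t^2q_{th}\ge1/8$ for $t>h$. Assumption \ref{A-id} holds with $\rho_\epsilon(1)=1/4$ and zero correlations at the other lags. Each $\chi_t=1$ creates at most two jumps of size $1/2$, so $V_\sigma\le\sum_{t=2-\ell}^n\chi_t$. This binomial variable has mean at most $2n\pi\le V/8$. Hence $P_\theta\in\mathcal P_n(V)$ except with probability at most $1/8$. By Chebyshev's inequality, this probability tends to zero if $V\to\infty$.

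Under $P_*$ the returns are stationary, and $E\{(1+\theta_t)a_t|\theta\}=1$. For $t\ge2$ we find
$$p_t=1-\frac u2,\qquad q_{t1}\ge1-u,\qquad Er_t^2=\frac{1+u}4,\qquad Er_tr_{t-1}=\frac1{16}.$$
So Assumption \ref{A-id} holds with the constant variance $\sigma^2=(1+u)/(4-2u)\in[1/4,1]$, with zero correlations beyond lag one, and with $\rho_\epsilon(1)$ equal to
$$\rho_*=\frac{1-u/2}{4(1+u)q_{t1}}\le\frac{1-u/2}{4(1-u^2)}\le\frac14\Big(1-\frac u4\Big).$$
Also $|\epsilon_t|\le2$, and $\sigma^2q_{th}\ge1/16$ for $t>h$.

We check the mixing condition under $P_*$. Observations at distance $i\ge\ell$ are independent. For $2\le i<\ell$, recompute the returns from date $t+i$ onwards after setting $\chi_s=0$ for all $s\le t$. The new returns are independent of those up to date $t$, and they differ from the original ones with probability at most $\ell\pi$. The mixing coefficient is therefore at most $\ell\pi\le e^{-\beta(i-1)}$. Thus $P_*\in\mathcal P_n(V)$, while
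$$\Delta:=\tfrac14-\rho_*\ge u/16\ge c\Lambda V/n.$$

Let $T$ estimate $\rho_\epsilon(1)$ with maximal risk $\mathcal R$, and let $F=\{|T-1/4|\ge\Delta/2\}$. Markov's inequality under $P_*$ gives $P_*(F^c)\le2\mathcal R/\Delta$. Under the laws $P_\theta$, it gives $P_*(F)=E\{P_\theta(F)\}\le2\mathcal R/\Delta+1/8$. Adding the two bounds yields $\mathcal R\ge7\Delta/32$. This completes the proof of (a).

\emph{Part (b).} Suppose that $V_n=o(\sqrt n/\log n)$. Take $k=m+\lceil2\beta^{-1}\log n\rceil$ and $J=\lceil n^{1/3}\rceil$, and let $L/k\to\infty$ so slowly that $LV_n=o(\sqrt n)$. Then $\tau_n=O(1/n)$, and Proposition \ref{main} applies to every sequence of laws in $\mathcal P_n(V_n)$. A subsequence argument shows that $\hat\rho_{mh}(1)$ is uniformly normal, with $\varsigma_n(P)^2=(\Sigma_n)_{11}$.

Otherwise $V_n\ge c\sqrt n/\log n$ along a subsequence. The classes are nested, so we may use the above construction with $V=c\sqrt n/\log n$. Then $\sqrt n\Delta\ge c_1>0$, and $P_\theta\in\mathcal P_n(V_n)$ with probability tending to one. Suppose that $T_n$ is uniformly normal. Since $\arctan$ is odd and bounded, averaging over $\theta$ gives
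$$E_{P_*}\arctan\{\sqrt n(T_n-1/4)\}\to0.$$
But the same expectation is at most
$$E_{P_*}\arctan\{\sqrt n(T_n-\rho_*)-c_1\}=E\arctan\{\varsigma_n(P_*)Z-c_1\}+o(1).$$
The function $\varsigma\mapsto E\arctan(\varsigma Z-c_1)$ is continuous and strictly negative, and $\varsigma_n(P_*)$ is bounded. So the right side stays below a negative constant, which is a contradiction.
\end{proof}

\end{document}
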